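# Is Positive-Unlabeled Learning as Easy as Supervised Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised learner sees labeled examples of both classes. In *positive-unlabeled* (PU) learning, negative examples appear only inside an unlabeled sample, in an unknown proportion. Polynomially many samples still suffice. Denis asked in 1998 whether polynomial time also suffices, and conjectured that it does not for complements of integer lattices. We study this question, in which risk depends linearly on the unknown proportion, a property that Fang et al. used to characterize out-of-distribution detection. First, we prove that a class is efficiently PU learnable if and only if one can efficiently detect that the unlabeled data contain negative examples. Then, we prove Denis's conjecture under either of two standard assumptions: learning parity with constant noise is hard, or learning with errors is hard. The second follows from the worst-case quantum hardness of lattice problems. Lastly, we show unconditionally that statistical query learners lose nothing in the PU setting, which answers the companion question.

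## 1 Introduction

The *probably approximately correct* (PAC) model [2] supplies a learner with positive and negative examples. In many applications, only positive examples are ever confirmed, and everything else is unlabeled. Denis [3] formalized this setting. He defined the family POSEX of classes learnable in polynomial time from positive and unlabeled examples, and the analogous variant POSQ of the *statistical query* (SQ) model [7]. He proved that

$$\mathrm{POSQ}\subseteq \mathrm{SQ}\subseteq \mathrm{POSEX}\subseteq \mathrm{PAC}.$$

Whether the first and last inclusions are strict was left open [3, 4], with complements of lattices proposed as a class separating POSEX from PAC. To our knowledge, both questions have remained open.

The usual tools do not decide the last inclusion. There is no statistical obstacle, because every class of finite VC dimension is PU learnable with unlimited computation [5, 6]. Parities are the standard example of a class that is easy with clean labels and apparently hard with noisy ones, but they are PU learnable [3, 11].

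A related setting appears in the theory of out-of-distribution (OOD) detection of Fang et al. [1]. They consider the whole family of mixtures of a seen and an unseen distribution, and exploit the fact that the risk of a fixed hypothesis is linear in the mixing weight. Their learner has no unlabeled test data and unlimited time. We use their risk notation to study the following question:

> *If a class can be learned in polynomial time from labeled examples, can it be learned in polynomial time from positive and unlabeled examples? If not, what extra condition is needed?*

**Main Results.** We first give a necessary and sufficient condition for efficient PU learning: it must be possible to distinguish mixing weight zero from noticeable mixing weight (Theorem 1).

We then show that complements of lattices are not PU learnable under either of two standard assumptions (Theorem 2). Under learning with errors, a single modular equation in $N$ variables is already hard, even with $N-N^{0.01}$ labeled negative examples. Under a parity assumption with slowly vanishing noise, no efficient learner beats chance, even for balanced classes (Theorem 3).

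On the positive side, we prove that POSQ = SQ (Theorem 4). We also show that the impossibility theorems require a hardness assumption (Theorem 5).

**Implications of the Theory.** First, estimating the class prior is not an easier preliminary step, since it is computationally equivalent to PU learning itself. Second, erasing one percent of the positive labels can make an easy learning problem intractable. Third, any distribution-free SQ algorithm can be used with PU data, with no information about the prior.

## 2 Learning Setups

A concept class is a sequence $\mathcal C=(\mathcal C_d)$, where $\mathcal C_d$ is a family of subsets of $\{0,1\}^d$. A hypothesis is a Boolean circuit, identified with the set it accepts. We write $\log$ for $\log_2$.

**Domains.** A *domain* is a triple $(P,Q,\alpha)$ with $\alpha\in[0,1)$ such that $P(f)=1$ and $Q(f)=0$ for some $f\in\mathcal C_d$. Here $P$ is the positive distribution and $Q$ is the negative distribution, which is omitted when $\alpha=0$. The unlabeled distribution is

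$$D=(1-\alpha)P+\alpha Q.$$

Every pair $(f,D)$ with $D(f)>0$ arises in this way.

**Risks.** Following [1], let $R^{\rm in}(h)=1-P(h)$ and $R^{\rm out}(h)=Q(h)$. The error of $h$ under $D$ is

$$R^\alpha(h)=(1-\alpha)R^{\rm in}(h)+\alpha R^{\rm out}(h).$$

A PU learner cannot measure $R^{\rm out}$ directly. It can measure the following gap, which is linear in $\alpha$:

$$P(h)-D(h)=\alpha\big(P(h)-Q(h)\big)=\alpha\big(1-R^{\rm in}(h)-R^{\rm out}(h)\big).\tag{1}$$

**Definition 1 (PU Learnability [3]).** The class $\mathcal C$ is *PU learnable*, written $\mathcal C\in\mathrm{POSEX}$, if some randomized algorithm has the following property. Given $d,\epsilon,\delta$ and sampling access to $P$ and $D$, it runs in time $\mathrm{poly}(d,1/\epsilon,1/\delta)$. For every domain, with probability at least $1-\delta$, it outputs $h$ with $R^\alpha(h)\le\epsilon$.

**Definition 2 (Strong PU Learnability).** The class $\mathcal C$ is *strongly PU learnable* if Definition 1 holds with the requirement $R^{\rm in}(h)+\alpha R^{\rm out}(h)\le\epsilon$.

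A strong learner is accurate at all mixing weights in $[0,\alpha]$ simultaneously. All algorithms are clocked, so their time bounds hold whatever samples they receive.

**Three Concept Classes.** Let inputs be vectors of $N$ nonnegative $b$-bit integers, so that $d=Nb$. The learner knows $N$ and $b$.

- $\mathcal L$ consists of the sets $\{x:x\notin\Lambda\}$, where $\Lambda\subseteq\mathbb Z^N$ is a lattice. This is Denis's class.
- $\mathcal L_2$ consists of the complements of linear subspaces of $\mathbb F_2^N$, that is, disjunctions of parities. Here $b=1$.
- $\mathcal L_{\rm mod}$ consists of the sets $\{x:\langle w,x\rangle\not\equiv0\pmod q\}$. Here $q$ is a prime given to the learner, and $b=\lceil\log q\rceil$.

The last two are subclasses of the first. All three are PAC learnable in polynomial time: output the complement of the lattice generated by the negative examples [8].

## 3 Learning with an Unknown Prior

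We begin with a task that asks only for one bit about the mixing weight.

**Condition 1 (Detectability).** There is an algorithm that, given $d,\epsilon$ and sampling access to $P$ and $D$, runs in time $\mathrm{poly}(d,1/\epsilon)$ and

- accepts with probability at most $1/3$ on every domain with $\alpha=0$;
- accepts with probability at least $2/3$ on every domain with $\alpha\ge\epsilon$.

> **Theorem 1.** For every concept class $\mathcal C$, the following are **equivalent**:
>
> 1. $\mathcal C$ is strongly PU learnable.
> 2. $\mathcal C$ is PU learnable.
> 3. On every domain, $\alpha$ can be estimated within $\epsilon$, with probability at least $2/3$, in time $\mathrm{poly}(d,1/\epsilon)$.
> 4. Condition 1 holds.

The proof is in Appendix A. A detector yields a circuit whose acceptance probabilities under $P$ and $D$ differ. By Eq. (1), this circuit separates $P$ from the unseen distribution $Q$ at least as well. Conditioning $P$ and $D$ on a common event gives another domain, with a different unknown prior. We can therefore repeat the argument on smaller regions and boost.

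Theorem 1 does not assume that $\mathcal C$ is PAC learnable. It says that a separation of POSEX from PAC must come from negative examples that are informative when labeled and undetectable when mixed.

## 4 Impossibility Theorems for PU Learning

**Hardness Assumptions.** Let $q$ be prime and let $\chi$ be a distribution on $\mathbb F_q$. In the problem $(n,q,\chi)$, an oracle returns independent pairs in $\mathbb F_q^n\times\mathbb F_q$ of one of two kinds:

- *Planted:* $(a,\langle a,s\rangle+e)$, where $a$ is uniform, $e\sim\chi$, and the uniform secret $s$ is drawn once.
- *Uniform:* uniformly random pairs.

We call the problem *hard* if no $\mathrm{poly}(n)$-time algorithm distinguishes the two oracles with advantage at least $1/4$ for all large $n$.

**Assumption 1 (Learning Parity with Noise [9]).** For every constant $\eta\in(0,1/2)$, the problem $(n,2,\mathrm{Bernoulli}(\eta))$ is hard.

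**Assumption 2 (Learning with Errors [10]).** Let $\chi$ be the centered normal distribution of variance $9n/(2\pi)$, rounded to the nearest integer and reduced modulo $q$. For every integer $C\ge1$, the problem $(n,q,\chi)$ is hard when $q$ is the least prime with $q\ge n^C$.

If Assumption 2 fails for some $C$, then a polynomial-time quantum algorithm approximates the length of the shortest nonzero vector of every $n$-dimensional lattice within a factor $\tilde O(q\sqrt n)$ [10, Theorem 1.1 and Section 4]. Thus Assumption 2 follows from the worst-case quantum hardness of this problem for all polynomial factors.

> **Theorem 2 (Impossibility Theorem for Lattices).**
>
> 1. Under Assumption 1, $\mathcal L_2$ is not PU learnable.
> 2. Under Assumption 2, $\mathcal L_{\rm mod}$ is not PU learnable. For every fixed $\kappa\in(0,1)$, this remains true if the learner also receives $\lfloor N-N^\kappa\rfloor$ independent examples from $Q$.
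>
> Hence, under either assumption, $\mathcal L\in\mathrm{PAC}\setminus\mathrm{POSEX}$.

The proof is in Appendix B. The natural attempt is to call a correct equation negative and an incorrect equation positive, so that noisy equations form the unlabeled data. This fails because the reduction must also supply positive examples. Over $\mathbb F_2$, an equation known to be incorrect is as informative as a correct one.

We instead multiply a batch of equations by a secret invertible matrix. A batch without errors stays correct, while any nonzero error vector becomes a uniformly random nonzero vector. The result is exactly a mixture $(1-\alpha)P+\alpha Q$ in which $P$ is close to uniform. Positive examples can then be simulated without the secret.

The label bound in the second part is sharp to first order for the domains used in the proof. There, $Q$ is uniform on a hyperplane, and $N-1$ negative examples span it with probability at least $1-1/(q-1)$.

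**Balanced Classes.** The hard domains in Theorem 2 have inverse polynomial $\alpha$. A slowly vanishing noise rate gives hardness at every fixed prior. Note that a constant hypothesis has $R^{\rm in}+R^{\rm out}=1$.

> **Theorem 3 (Impossibility Theorem for a Fixed Prior).** Suppose that $(n,2,\mathrm{Bernoulli}(\lceil\log n\rceil^{-2}))$ is hard. Fix a rational $\alpha_*\in(0,1)$ and an integer $c\ge1$. Then no polynomial-time algorithm achieves
> $$R^{\rm in}(h)+R^{\rm out}(h)\le1-N^{-c}$$
> with probability $2/3$ on all domains of $\mathcal L_2$ with $\alpha=\alpha_*$. This holds even if it receives $\lfloor N/(3\log^3N)\rfloor$ examples from $Q$ in addition to sampling access to $P$ and $D$.

For comparison, the span of $k$ negative examples misses $Q$-mass at most $N/(k+1)$ in expectation. Indeed, among $k+1$ vectors, at most $N$ lie outside the span of the others. At constant accuracy, positive and unlabeled data therefore save an efficient learner at most a factor $O(\log^3N)$ in negative labels.

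## 5 When PU Learning Succeeds

**Statistical Queries.** An SQ learner submits Boolean circuits $\phi$ and receives $\mathbb E_{x\sim D}\,\phi(x,f(x))$ within a tolerance $\tau$. A POSQ learner submits Boolean circuits $g$ and receives $P(g)$ or $D(g)$ within $\tau$. In both models, the running time and $1/\tau$ are polynomial, and the learner must succeed for all distributions and all valid answers.

Denis, Gilleron and Letouzey [4] converted SQ learners to POSQ learners when a lower bound on the weight of the target is available. This hypothesis can be removed.

> **Theorem 4.** $\mathrm{POSQ}=\mathrm{SQ}$.

The proof in Appendix C is short. We move to the mixture $(P+D)/2$, where the target has weight at least $1/2$, and try every value of that weight on a grid. We then select the candidate minimizing $D(h)+2R^{\rm in}(h)$. This is a penalized form of the smallest-consistent-set rule in [5] and in the proof of [1, Theorem 9].

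**The Role of the Assumptions.** Theorem 1 also shows what an unconditional proof of Theorem 2 would imply.

> **Theorem 5.**
>
> 1. If parities are agnostically PAC learnable in polynomial time, under all distributions and with arbitrary circuits as hypotheses, then $\mathcal L_2$ is PU learnable.
> 2. If $\mathrm{NP}\subseteq\mathrm{BPP}$, then every class whose concepts have polynomial-size circuits is PU learnable.

Thus PU learning of $\mathcal L_2$ lies between two noisy parity problems. It is at least as hard as learning parities with some constant rate of random noise, and at most as hard as learning them agnostically.

## 6 Connecting the Theory to Practice

**Class-prior Estimation.** Many PU methods first estimate the prior and then train a weighted classifier [12]. By Theorem 1, a distribution-free polynomial-time estimator for a class already gives a polynomial-time learner. By Theorem 2, such an estimator need not exist even when supervised learning is easy.

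**Missing Labels.** In the censoring model [12], examples come from a single distribution. Each positive example keeps its label independently with probability $\rho$, and every other example is labeled $0$. This is also called one-sided classification noise [11].

**Corollary 1.** Assume the hypothesis of Theorem 3, and fix a rational $\rho\in(0,1)$. Then $\mathcal L_2$ cannot be learned in polynomial time from censored examples, even when the classes are balanced and the required error is $1/2-1/\mathrm{poly}(N)$.

*Proof.* With balanced classes, a censored example is $(x,1)$ with $x\sim P$ with probability $\rho/2$. Otherwise, it is $(x,0)$ with $x\sim((1-\rho)P+Q)/(2-\rho)$. Such examples can be generated from the domain with $\alpha_*=1/(2-\rho)$. The balanced error is $(R^{\rm in}+R^{\rm out})/2$, so Theorem 3 applies. ∎

## 7 Discussion

**Understanding the Asymmetry of Labels.** Lattices are learnable from positive examples alone [8], while Theorem 2 makes their complements hard even with unlabeled data. Under either assumption, POSEX is therefore not closed under complementation. By Theorem 4, POSQ is.

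**Understanding OOD Detection with Unlabeled Data.** Read $P$ as the in-distribution and $Q$ as the OOD distribution. In our hard domains, the two do not overlap, a perfect detector belongs to the class, and test data are available during training. The obstacle is purely computational, so it differs from those found in [1].

## 8 Related Work

**PU and Positive-only Learning.** The model and the two questions come from [3, 4]. Mixing the two sample sources already appears in Denis's reduction to learning with noise [3]. Sample complexity is studied in [5, 6], and a statistical connection with two-sample testing in [13]. Recent papers study proper positive-only learning [20, 21] and give algorithms under smoothness assumptions [22]. These works do not separate efficient PU learning from efficient PAC learning.

**Learning, Refutation and Boosting.** Theorem 1 is modeled on the equivalences between learning and refutation of Vadhan [14] and of Kothari and Livni [15], which also use a hybrid argument. Our booster adapts the martingale boosting of Long and Servedio [16]. Branching programs were used for boosting under noise by Kalai and Servedio [17].

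**Subspaces with Noise.** Dodis, Kalai and Lovett [18] introduced, as a cryptographic assumption, the hardness of detecting samples of a hidden subspace among uniform vectors. A separation would follow directly if this were assumed in large codimension. Chen, De and Vijayaraghavan [19] derived the hardness of learning mixtures of two nested subspaces from noisy parity, without a clean sample of either component. Multiplying noisy equations by a secret invertible scalar or matrix is a random self-reduction, and we do not claim the device as new. We use it to make the positive oracle simulable under standard assumptions.

## 9 Conclusions and Future Work

Positive and unlabeled data are as powerful as labeled data for statistical query algorithms. Under standard assumptions, they are strictly weaker for general polynomial-time algorithms, as Denis conjectured. In all cases, efficient PU learning is equivalent to detecting the presence of negative examples. We do not know whether one-way functions alone imply $\mathrm{POSEX}\ne\mathrm{PAC}$, or whether Theorem 3 holds under Assumption 1.

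## A Proof of Theorem 1

We first extract a weak hypothesis from a detector.

**Lemma 1.** Assume Condition 1, and fix $\epsilon\in(0,1)$. Let the integer $m=\mathrm{poly}(d,1/\epsilon)$ bound the detector's running time, and let $\gamma=1/(12m)$. There is a procedure that uses samples of $P$ and $D$, runs in time $\mathrm{poly}(d,m,\log(1/\delta'))$, and returns a circuit $g$ or the symbol $\bot$. On every domain, with probability at least $1-\delta'$:

- if it returns $\bot$, then $\alpha<\epsilon$;
- if it returns $g$, then $\alpha>0$ and $Q(g)-P(g)\ge\gamma$.

*Proof.* Regard the detector as a function of positive examples $x_1,\dots,x_m$, unlabeled examples $y_1,\dots,y_m$, and coins. Let $p_i$ be its acceptance probability when $y_1,\dots,y_i$ come from $D$ and all other examples come from $P$. The distribution $P$ with mixing weight $0$ is a domain, so $p_0\le1/3$. If $\alpha\ge\epsilon$, then $p_m\ge2/3$.

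Generate a random circuit $g$ as follows. Choose $i\in\{1,\dots,m\}$ uniformly. Fix random coins, draw $y_j\sim D$ for $j<i$, and draw all the $x_j$ and all $y_j$ with $j>i$ from $P$. Let $g(y)$ be the detector's output when $y_i=y$. If $\alpha\ge\epsilon$, then

$$\mathbb E_g\,[D(g)-P(g)]=\frac{p_m-p_0}{m}\ge4\gamma.$$

The gap $D(g)-P(g)$ never exceeds $1$, so it is at least $2\gamma$ with probability at least $2\gamma$.

Generate $\lceil\ln(2/\delta')/(2\gamma)\rceil$ independent circuits. Using fresh samples, estimate all their gaps within $\gamma/2$, with total failure probability at most $\delta'/2$. Return a circuit whose estimate is at least $3\gamma/2$, or $\bot$ if there is none.

With probability at least $1-\delta'$, a circuit is returned if $\alpha\ge\epsilon$, and any returned circuit has gap at least $\gamma$. By Eq. (1), that gap equals $\alpha(Q(g)-P(g))$. This proves both claims. ∎

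*Proof of Theorem 1.* Statement 1 implies statement 2 because $R^\alpha\le R^{\rm in}+\alpha R^{\rm out}$. Statement 2 implies statement 3 because $|1-D(h)-\alpha|\le R^\alpha(h)$ and $D(h)$ can be estimated. Statement 3 implies statement 4 by estimating $\alpha$ within $\epsilon/3$ and comparing the estimate with $\epsilon/2$. It remains to prove that statement 4 implies statement 1.

**First**, we construct the learner. Take $\gamma$ from Lemma 1, and set

$$\beta=\gamma/4,\qquad T=\lceil8\gamma^{-2}\ln(1/\epsilon)\rceil,\qquad K=T(2T/\beta+1),\qquad\tau=\epsilon/K.$$

Note that $1/\beta$ is an integer. We maintain an active set $A_\ell$ and a score $S_\ell:A_\ell\to\beta\mathbb Z\cap[-\ell,\ell]$, starting from $A_0=\{0,1\}^d$ and $S_0=0$.

In round $\ell=0,\dots,T-1$, the *cells* are the sets $v=\{x\in A_\ell:S_\ell(x)=z\}$ for $z\in\beta\mathbb Z\cap[-\ell,\ell]$. There are at most $K$ cells over all rounds. Write $P_v,Q_v,D_v$ for the distributions conditioned on $v$. Each cell is processed with fresh samples:

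1. Estimate $P(v)$ and $D(v)$ within $\tau/3$. If the first estimate is below $2\tau/3$, retire $v$ with a negative label. Otherwise, if the second is below $2\tau/3$, retire $v$ with a positive label.
2. If $v$ is not retired, run Lemma 1 on $P_v$ and $D_v$ by rejection sampling. If it returns $\bot$, retire $v$ with a positive label.
3. If it returns $g_v$, estimate and round $P_v(g_v)$ to obtain $p_v\in\beta\mathbb Z\cap[0,1]$ with $|p_v-P_v(g_v)|\le\beta$. Include $v$ in $A_{\ell+1}$, and set $S_{\ell+1}=S_\ell+g_v-p_v$ on $v$.

A point of $A_T$ is labeled positive exactly when $S_T<\gamma T/2$. Let $h$ be the resulting hypothesis.

In step 2, both $P(v)$ and $D(v)$ are at least $\tau/3$, so rejection sampling is efficient. Moreover,

$$D_v=(1-\alpha_v)P_v+\alpha_vQ_v,\qquad\alpha_v=\frac{\alpha Q(v)}{D(v)}<1.$$

This is a domain for the same target concept, so Lemma 1 applies. The detector is always called with the same $\epsilon$, so $\gamma$ does not depend on $K$.

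Give each cell a total failure probability of $\delta/K$. This covers its estimates, its call to Lemma 1, and a polynomial cutoff on rejection sampling. The learner runs in polynomial time and outputs a branching program of polynomial size, which can be written as a circuit. With probability at least $1-\delta$, no failure occurs. We assume this from now on.

**Second**, we bound the errors on $A_T$. On a cell reaching step 3, the increment $\Delta=g_v-p_v$ ranges in an interval of length $1$. Its mean is at most $\gamma/4$ under $P_v$ and at least $3\gamma/4$ under $Q_v$. Hoeffding's lemma gives

$$\mathbb E_{P_v}e^{\gamma(\Delta-\gamma/2)}\le e^{-\gamma^2/8},\qquad\mathbb E_{Q_v}e^{-\gamma(\Delta-\gamma/2)}\le e^{-\gamma^2/8}.$$

The score $S_\ell$ is constant on each cell, and $A_{\ell+1}$ is the union of the cells reaching step 3 in round $\ell$. Summing over these cells and inducting on $\ell$, we obtain

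$$\mathbb E_P\big[\mathbf 1_{A_T}e^{\gamma(S_T-\gamma T/2)}\big]\le e^{-\gamma^2T/8}\le\epsilon,\qquad\mathbb E_Q\big[\mathbf 1_{A_T}e^{-\gamma(S_T-\gamma T/2)}\big]\le\epsilon.$$

By Markov's inequality, $A_T$ contributes at most $\epsilon$ to each of $R^{\rm in}(h)$ and $R^{\rm out}(h)$.

**Third**, we bound the errors on the retired cells, which are pairwise disjoint.

- Cells retired as negative contribute at most $K\tau=\epsilon$ to $R^{\rm in}$.
- Cells retired as positive in step 1 satisfy $\alpha Q(v)\le D(v)\le\tau$. They contribute at most $\epsilon$ to $\alpha R^{\rm out}$.
- Cells retired in step 2 satisfy $\alpha Q(v)=\alpha_vD(v)<\epsilon D(v)$. They also contribute at most $\epsilon$ to $\alpha R^{\rm out}$.

Hence $R^{\rm in}(h)+\alpha R^{\rm out}(h)\le5\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ proves statement 1. ∎

## B Proofs of Theorems 2 and 3

### B.1 The Reduction

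Fix a prime $q$, integers $n,t\ge1$ and $k\ge0$, and a noise distribution $\chi$ with $\alpha:=\chi(0)^t\in(0,1)$. Put

$$n'=n+kt,\qquad N=t(n'+1).$$

Identify $\mathbb F_q^N$ with the pairs $(A,y)\in\mathbb F_q^{t\times n'}\times\mathbb F_q^t$. For $z\in\mathbb F_q^{n'}$, the set

$$V_z=\{(A,Az):A\in\mathbb F_q^{t\times n'}\}$$

is a linear subspace of codimension $t$. Let $Q_z$ be uniform on $V_z$, let $P_z$ be uniform on its complement, and let $D_z=(1-\alpha)P_z+\alpha Q_z$.

**Lemma 2.** Suppose that an algorithm receives $k$ examples from $Q_z$, has sampling access to $P_z$ and $D_z$, and runs in time $m$. Suppose also that for every $z$, with probability at least $2/3$, it outputs $h$ with $R^{\rm in}(h)+R^{\rm out}(h)\le1-\gamma$.

Let $0<\alpha_0\le\alpha$ be known, and put $m_1=\lceil40/(\alpha_0\gamma)^2\rceil$. Then $(n,q,\chi)$ has a distinguisher with running time $\mathrm{poly}(N,\log q,m,m_1)$ and advantage at least

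$$\tfrac12-(m+m_1)q^{-t}-q^{-n}.$$

*Proof.* **First**, we enlarge the secret and produce the negative examples. Choose $G\in\mathrm{GL}_{n'}(\mathbb F_q)$ and $u\in\mathbb F_q^{kt}$ uniformly. In the planted case, define $z=G^{-1}(s,u)$. Then $z$ is uniform and independent of $G$.

The last $kt$ rows $r_i$ of $G$ satisfy $\langle r_i,z\rangle=u_i$. They form a uniformly random linearly independent tuple. Their total variation distance from independent uniform vectors is at most $\sum_{i=0}^{kt-1}q^{i-n'}\le q^{-n}$. Group the pairs $(r_i,u_i)$ into $k$ blocks of size $t$. Given $z$, these blocks are jointly within distance $q^{-n}$ of $k$ independent examples from $Q_z$.

Transform each oracle pair $(a,y)$ into

$$\big(G^\top(a,a'),\ y+\langle a',u\rangle\big),$$

where $a'\in\mathbb F_q^{kt}$ is fresh and uniform. We have $\langle G^\top(a,a'),z\rangle=\langle a,s\rangle+\langle a',u\rangle$. Conditionally on $(G,s,u)$, planted pairs therefore become independent planted pairs with secret $z$. Uniform pairs remain uniform and independent of $(G,u)$.

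**Second**, we produce the unlabeled examples. Stack $t$ fresh transformed pairs into $(A,y)$. Choose a fresh uniform $M\in\mathrm{GL}_t(\mathbb F_q)$ and output $(MA,My)$.

In the planted case, this equals $(A',A'z+Me)$, where $A'=MA$ and $e\sim\chi^t$. Conditionally on $(M,e)$, the matrix $A'$ is uniform, so it is independent of $Me$. The vector $Me$ is zero with probability $\alpha$. Otherwise, it is uniform among nonzero vectors, because $\mathrm{GL}_t(\mathbb F_q)$ acts transitively on them. The output therefore has law exactly $D_z$. In the uniform case, the output is uniform on $\mathbb F_q^N$.

**Third**, we answer each request for a positive example with a uniform point of $\mathbb F_q^N$. Since $V_z$ has density $q^{-t}$, each answer is within distance $q^{-t}$ of $P_z$.

**Fourth**, we run the algorithm on these examples and test its output $h$. We reject if the output is not a circuit. Otherwise, we draw $m_1$ fresh simulated positive examples and $m_1$ fresh simulated unlabeled examples. We accept if the fraction accepted by $h$ in the first sample exceeds that in the second by at least $\alpha_0\gamma/2$. By Hoeffding's inequality, this difference deviates from its mean by $\alpha_0\gamma/2$ in a given direction with probability at most $e^{-m_1(\alpha_0\gamma)^2/8}<0.01$.

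In the uniform case, the mean difference is zero for every $h$. We accept with probability at most $0.01$.

In the planted case, the experiment is within distance $(m+m_1)q^{-t}+q^{-n}$ of one using exact samples from $Q_z,P_z,D_z$. In the exact experiment, Eq. (1) gives $P_z(h)-D_z(h)\ge\alpha\gamma$ with probability at least $2/3$. We then accept with overall probability at least $2/3-0.01$.

The stated advantage follows. The slack absorbs the exponentially small error from generating uniform field elements and invertible matrices with a bounded number of random bits. ∎

### B.2 Proof of Theorem 2

Suppose that a learner exists. Set $\delta=1/3$, and choose an integer $c\ge2$ such that its running time is at most $(d/\epsilon)^c$ for all $\epsilon\le1/2$.

When $\alpha_0\le\alpha\le1/2$, run it with $\epsilon=\alpha_0/4$. The guarantee $R^\alpha\le\epsilon$ gives $R^{\rm in}\le1/4$ and $R^{\rm out}\le1/4$. Hence Lemma 2 applies with $\gamma=1/2$.

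**Proof of the First Result.** Choose a rational $\eta\in(0,1/2)$ with $(1-\eta)^{-c}\le\sqrt2$. Set

$$q=2,\qquad\chi=\mathrm{Bernoulli}(\eta),\qquad k=0,\qquad t=\lceil4c\log n\rceil.$$

Then $d=N=O(n\log n)$. Take $\alpha_0=\alpha=(1-\eta)^t$, which tends to zero and satisfies $\alpha^{-c}\le2^{t/2}$. It follows that $m\le(4N)^c2^{t/2}$ and $m_1=O(2^{t/2})$. Both are polynomial in $n$, and

$$(m+m_1)2^{-t}=O(N^cn^{-2c})\to0.$$

Lemma 2 gives a polynomial-time distinguisher with advantage at least $1/2-o(1)$. This contradicts Assumption 1.

**Proof of the Second Result.** Choose an integer $r>1/\kappa$. Take $q$ and $\chi$ from Assumption 2 with $C=c(r+1)+1$, and set

$$t=1,\qquad k=n^r-n-1.$$

Then $N=n^r$, and $k\ge N-N^\kappa$ for large $n$. The subspace $V_z$ is a hyperplane, so its complement belongs to $\mathcal L_{\rm mod}$.

Before rounding, the noise has density $(3\sqrt n)^{-1}e^{-\pi y^2/(9n)}$. Integrating over $|y|<1/2$ gives

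$$\alpha=\chi(0)\ge\alpha_0:=\frac1{4\lceil\sqrt n\rceil}.$$

Also $\alpha\to0$, because $q\ge n$ and the standard deviation is $\Theta(\sqrt n)$.

For large $n$, we have $d/\epsilon=16\lceil\sqrt n\rceil N\lceil\log q\rceil\le n^{r+1}$. Thus $m\le n^{C-1}$ and $m_1=O(n)$, so $(m+m_1)/q\to0$. Lemma 2 now contradicts Assumption 2.

Finally, a PU learner for $\mathcal L$ would learn both subclasses, while $\mathcal L\in\mathrm{PAC}$ by [8]. ∎

### B.3 Proof of Theorem 3

Suppose that such an algorithm exists. Set

$$q=2,\qquad\eta=\lceil\log n\rceil^{-2},\qquad t=\lceil(\log n)^{3/2}\rceil,\qquad k=\lfloor n/t\rfloor.$$

Then $N=(2+o(1))tn$. Hence $k=(1+o(1))N/(2t^2)\ge N/(3\log^3N)$ for large $n$.

We have $\alpha=(1-\eta)^t\ge1-\eta t\to1$, so $\alpha>\alpha_*$ for large $n$. Answer each unlabeled request from $D_z$ with probability $\alpha_*/\alpha$, and from $P_z$ otherwise. The answer has law $(1-\alpha_*)P_z+\alpha_*Q_z$.

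We obtain an algorithm satisfying Lemma 2 with $\gamma=N^{-c}$ and $\alpha_0=\alpha_*$. Both $m$ and $m_1$ are polynomial in $n$, while $2^{-t}=n^{-\omega(1)}$. The resulting advantage is at least $1/2-o(1)$, a contradiction. ∎

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

**First**, we recall why $\mathrm{POSQ}\subseteq\mathrm{SQ}$ [3]. Estimate $D(f)$ within $\epsilon/3$. If the estimate is below $2\epsilon/3$, output the empty set. Otherwise $D(f)\ge\epsilon/3$, and $P(g)=D(g\cap f)/D(f)$ can be computed within $\tau$ from queries of tolerance $\Theta(\epsilon\tau)$.

**Second**, suppose that $\mathcal C$ has an SQ learner. Let $\tau$ be its tolerance at accuracy $\epsilon/8$. We simulate it on

$$D'=\tfrac12(P+D)=wP+(1-w)Q,\qquad w=1-\alpha/2\in(\tfrac12,1].$$

Every query satisfies

$$\mathbb E_{D'}\,\phi(x,f(x))=\mathbb E_{D'}\,\phi(x,0)+w\,\mathbb E_P[\phi(x,1)-\phi(x,0)].$$

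For each $\hat w$ in a grid of mesh at most $\tau/4$ in $[1/2,1]$, run the learner and answer its queries by this formula. Use $\hat w$ in place of $w$, and POSQ queries of tolerance $\tau/4$ for the expectations. Keep every circuit that is output.

For some grid point, $|\hat w-w|\le\tau/4$. In that run, every answer has error at most $\tau/4+\tau/2+\tau/4=\tau$. With probability at least $1-\delta$, its output $h_*$ has error at most $\epsilon/8$ under $D'$. Since $w\ge1/2$ and $1-w=\alpha/2$, this gives

$$R^{\rm in}(h_*)+\alpha R^{\rm out}(h_*)\le\epsilon/4.$$

**Third**, we select a candidate. Consider

$$J(h):=D(h)+2(1-P(h))=(1-\alpha)+(1+\alpha)R^{\rm in}(h)+\alpha R^{\rm out}(h).$$

We have $J(h_*)\le1-\alpha+\epsilon/2$. Estimate $J$ within $\epsilon/4$ for every candidate, and return a candidate $h$ with the least estimate. Then $J(h)\le1-\alpha+\epsilon$, so $R^{\rm in}(h)+\alpha R^{\rm out}(h)\le\epsilon$. ∎

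### C.2 Proof of Theorem 5

By Theorem 1, it suffices to verify Condition 1.

**Proof of the First Result.** Generate labeled examples by choosing a uniform label $y\in\{0,1\}$, then drawing $x\sim P$ if $y=1$ and $x\sim D$ if $y=0$. A hypothesis $h$ has error

$$\tfrac12-\tfrac12\big(P(h)-D(h)\big).$$

If $\alpha=0$, every hypothesis has error $1/2$.

Suppose that $\alpha\ge\epsilon$ and that the target is the complement of a subspace $V$. For $a\in V^\perp$, let $g_a(x)=\langle a,x\rangle$. Then $Q(g_a)=0$. For each $x\notin V$, exactly half of the vectors $a\in V^\perp$ satisfy $g_a(x)=1$. Hence some $a$ has $P(g_a)\ge1/2$. By Eq. (1), this parity has error at most $1/2-\epsilon/4$.

Run the agnostic learner with excess error $\epsilon/8$, and estimate the error of its output within $\epsilon/32$. Allow failure probability $1/6$ for each step. Accept if the estimate is at most $1/2-\epsilon/16$. This verifies Condition 1.

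**Proof of the Second Result.** Let $s=\mathrm{poly}(d)$ bound the circuit size of the concepts. There are $2^{\mathrm{poly}(d)}$ circuits of size at most $s$. With polynomially many examples, the empirical values of $P(g)$ and $D(g)$ are therefore within $\epsilon/8$ of their true values for all these circuits, with probability at least $0.9$.

Accept if some such circuit has empirical gap $P(g)-D(g)$ at least $\epsilon/2$. If $\alpha=0$, all empirical gaps are at most $\epsilon/4$. If $\alpha\ge\epsilon$, the target has empirical gap at least $3\epsilon/4$. The acceptance criterion is an NP statement, so under $\mathrm{NP}\subseteq\mathrm{BPP}$ it can be decided in polynomial time with error probability at most $0.1$. This verifies Condition 1. ∎
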